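\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}{\mathbf{e}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Complete}{\textsc{Complete}}

\title{A Tight Approximation for Fair Diversity Maximization\\ in Fixed-Parameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

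\begin{abstract}
Fair Diversity Maximization asks for a subset of an $n$-point metric space that contains a prescribed number of points from each of $m$ groups and has the largest possible minimum pairwise distance. Approximating it within a factor below $2$ is NP-hard already for one group. The best previous factor in time $f(m)\poly(n)$ is $6$, and a factor of $4$ is known when the exponent of $n$ may grow with $m$.

We give a randomized $2$-approximation that meets every quota exactly and runs in time $f(m)\poly(n)$, for every metric and every solution size. This determines the best factor achievable in fixed-parameter time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The result also holds for overlapping groups with lower and upper bounds. Its main ingredient is a theorem about graphs: if a $t$-partite graph has a transversal with pairwise disjoint closed neighborhoods, then an independent transversal can be found deterministically in time $g(t)\,n^4$. The proof uses the regularity lemma, so $f$ and $g$ grow very quickly.
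\end{abstract}

\section{Introduction}

A useful summary of a dataset should avoid near-duplicates, and it should represent the different populations in the data. Fair Diversity Maximization, introduced by Moumoulidou et al.~\cite{MMM}, combines these goals. The input is a metric space on $n$ points divided into $m$ groups, with a quota $k_i$ for group $i$. We must choose exactly $k_i$ points from each group so that the closest two chosen points are as far apart as possible. We write $k=\sum_i k_i$.

With one group, a greedy algorithm gives a $2$-approximation, and any smaller factor is NP-hard~\cite{RRT}. The basic question is whether quotas make the problem harder to approximate. The first polynomial-time guarantees grew linearly with $m$~\cite{MMM,AMMM}, and three recent papers obtained absolute constants. Mestre et al.~\cite{MTW} achieved factor $4$ in time exponential in $k$. Mahabadi et al.~\cite{MNS} achieved factor $6$ in time $f(m)\poly(n)$. Ansari et al.~\cite{AABMZ} achieved factor $4$ in time $n^{O((2m+1)^m)}$, and factor $2$ for two groups. They asked whether factor $2$ is attainable for every constant $m$.

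These results suggest a trade-off, in which a better factor is paid for by a search whose exponent depends on the number of groups.

\subsection{Our Contributions}

We show that the optimal factor is attainable with an exponent that does not depend on $m$. Throughout, $f$ and $g$ denote computable functions.

\begin{theorem}\label{thm:main}
Fair Diversity Maximization with $m$ groups has a randomized $2$-approximation that runs in time $f(m)\poly(n)$. The algorithm succeeds with probability at least $1/2$, and every set it returns meets all quotas exactly.
\end{theorem}

The case $m=1$ shows that no algorithm with such a running time has a smaller factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same guarantee holds in the more general model of~\cite{MNS}, where a point may belong to several groups.

\begin{theorem}\label{thm:overlap}
Theorem~\ref{thm:main} remains true for $m$ arbitrary, possibly overlapping groups, with a prescribed solution size and a lower and an upper bound for each group.
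\end{theorem}

Both theorems rest on the following result. A \emph{transversal} of a $t$-partite graph consists of one vertex from each class. We call it a \emph{packing} if it is independent and no vertex of the graph has two neighbors in it.

\begin{theorem}\label{thm:it}
There is a deterministic algorithm that, given a $t$-partite graph on $n$ vertices, runs in time $g(t)\,n^4$ and returns either an independent transversal or \textsc{None}. If the graph has a packing, it returns an independent transversal.
\end{theorem}

Without the assumption that a packing exists, finding an independent transversal is W[1]-hard in $t$~\cite{FHRV}.

Table~\ref{tab} compares the guarantees. Our function $f$ is far larger than that of~\cite{MNS}, whose algorithms are also deterministic. We do not obtain polynomial time for unrestricted $m$.

\begin{table}[t]
\centering
\caption{Guarantees in general metrics with no violation of the fairness constraints.}\label{tab}
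\medskip
\begin{tabular}{llll}
\toprule
\bf Groups & \bf Factor & \bf Time & \bf Reference\\
\midrule
Disjoint, exact quotas & $m+1$ & $\poly(n)$ & \cite{AMMM}\\
 & $4$ & $2^{O(k)}\poly(n)$ & \cite{MTW}\\
 & $4$ & $n^{O((2m+1)^m)}$ & \cite{AABMZ}\\
 & $2$, for $m=2$ & $\poly(n)$ & \cite{AABMZ}\\
 & $6$ & $2^{O(m2^m)}\poly(n)$ & \cite{MNS}\\
 & $2$ (optimal) & $f(m)\poly(n)$, randomized & This work\\
\midrule
Overlapping, with bounds & $6$ & $2^{2^{O(m^2)}}\poly(n)$ & \cite{MNS}\\
 & $2$ (optimal) & $f(m)\poly(n)$, randomized & This work\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Going beyond color separation.}
The local searches of~\cite{AABMZ,MNS} insert a bounded set of points, called a repair, and delete the selected points that conflict with it. They bound its size by keeping points of the same group at twice the target distance. For factor $2$ there is no room for this extra separation, and two difficulties appear. One insertion may force arbitrarily many deletions, so repairs need not be small. Moreover, even a small repair is hard to find, because the conflicts among its candidates form an arbitrary graph.

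\paragraph{One rounding and one repair.}
We handle the first difficulty by starting from a random rounding of a linear program. This program has integrality gap $4$~\cite{MTW}, so rounding alone cannot suffice. We instead compare the rounded set with an integral optimum. The rounding error on a set of groups turns out to be of the order of the square root of the number of optimal points that could correct it by a simple swap or insertion. Large errors can therefore be corrected greedily. What remains is a bounded number of points, which Theorem~\ref{thm:it} finds.

\paragraph{Finding the bounded part.}
Consider $t\ge3$ classes arranged in a cycle, each a copy of an ordered set, and join $(i,a)$ to $(i+1,b)$ when $a<b$. The only independent transversals are the constant ones. Solutions are rare here, but a binary search in one class narrows down all the others. We show that this example is typical. Using the regularity lemma, we either confine the packing to a small set or find a copy of this cyclic pattern, which we call a ladder. A Ramsey argument then shows that if many branches of the search contain ladders and share a vertex, their ladders combine into a partial solution that is safe to keep. The remaining branches thus overlap very little, which keeps the exponent independent of $t$.

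\subsection{Related Work}

We take the repair vectors and the use of disjoint balls around optimal points from Ansari et al.~\cite{AABMZ}. Mahabadi et al.~\cite{MNS} use similar exchanges. They also classify candidates by the colors of their blockers, and they treat overlapping groups through sign-compatible decompositions, as we do. The linear program and its random-order rounding are due to Addanki et al.~\cite{AMMM}, who obtained factor $2$ with quotas met in expectation. Mestre et al.~\cite{MTW} obtained factor $2$ with a $(1-\eps)$ fraction of every quota, when all quotas are at least $4\eps^{-2}\ln(2m)$.

Algorithms for independent transversals based on Haxell's alternating trees were developed by Graf and Haxell~\cite{GH} and applied to fair diversity in~\cite{MTW}. Our proof of Theorem~\ref{thm:it} follows a different route. Its closed partial solutions play the role of autarkies in satisfiability~\cite{MS}. Its rounds, in which new candidates are chosen according to their adjacency to earlier ones, resemble progressive exploration~\cite{FPST}.

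\section{Preliminaries}

Let $(X,d)$ be a metric space with $|X|=n$. The \emph{diversity} $\div(S)$ of a set $S\subseteq X$ is the smallest distance between two distinct points of $S$.

\begin{problem}[Fair Diversity Maximization, general form]
Given $m$ subsets of $X$, a lower and an upper bound for each, and an integer $k\ge2$, call $S\subseteq X$ \emph{fair} if $|S|=k$ and the size of its intersection with each subset lies within the bounds. Find a fair set of maximum diversity.
\end{problem}

Exact quotas on disjoint groups are a special case, so it suffices to prove Theorem~\ref{thm:overlap}. The \emph{color} $c(v)$ of a point is the collection of groups that contain it. There are at most $2^m$ colors. From now on $m$ denotes the number of colors, which only changes $f$, and $X_1,\dots,X_m$ are the color classes.

For $U\subseteq[m]$ let $X_U=\bigcup_{i\in U}X_i$. For any vector $z$ we write $z(U)=\sum_{i\in U}z_i$. Let $\chi(S)=(|S\cap X_i|)_{i\in[m]}$. Every fairness constraint bounds $\chi(S)(U)$ for some $U$, and we call a vector $z\in\mathbb Z_{\ge0}^m$ \emph{fair} if it satisfies these bounds. The unit vectors are $\ve_1,\dots,\ve_m$, and $\ve_0=0$.

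Assume that a fair set exists, and let $S^*$ be an optimal one, with diversity $\OPT$. Write $z^*=\chi(S^*)$, $S_i^*=S^*\cap X_i$ and $S_U^*=S^*\cap X_U$. We try every pairwise distance as a guess $\mu$ and keep the best result, so only $\mu=\OPT$ needs to be analyzed. Let
\[
B(v)=\{u\in X:d(u,v)<\mu/2\},\qquad B(P)=\bigcup_{v\in P}B(v).
\]
Distinct points $u,v$ are \emph{adjacent} if $u\in B(v)$. Our goal is a fair independent set. By the triangle inequality, \emph{the balls $B(p)$, $p\in S^*$, are pairwise disjoint}.

\begin{definition}[Types and Arcs]
Fix an independent set $S$. The \emph{blockers} of a point $v$ are the points of $S\cap B(v)$. The \emph{type} of $v$ is $(c(v),\chi(S\cap B(v)))$, and
\[
\gain(v)=\ve_{c(v)}-\chi(S\cap B(v)).
\]
An \emph{arc} is a pair $a=(j,i)$ with $i\in[m]$ and $j\in\{0,\dots,m\}\setminus\{i\}$. A point \emph{lies on} this arc if its type is $(i,\ve_j)$. We denote by $n_a$ the number of points of $S^*$ that lie on $a$.
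\end{definition}

There are $m^2$ arcs. The arc $(j,i)$ \emph{enters} $U\subseteq[m]$ if $i\in U$ and $j\notin U$. Let $n(U)$ be the sum of $n_a$ over the arcs entering $U$.

We use Lenstra's theorem that a mixed-integer program with $q$ integer variables can be solved in time $f(q)$ times a fixed polynomial in its size~\cite{Len}.

We also use the regularity lemma. In a graph, let $\den(C,C')$ be the fraction of pairs in $C\times C'$ that are edges. The pair $(C,C')$ is \emph{$\xi$-regular} if its density changes by at most $\xi$ on passing to any subsets containing at least a $\xi$ fraction of $C$ and of $C'$.

\begin{lemma}[\cite{ADLRY,KS}]\label{lem:reg}
Fix an integer $t$.
\begin{enumerate}
\item[(i)] For every $\xi>0$ there are $D_0$ and $n_0$ with the following property. Given a $t$-partite graph with $\bar n\ge n_0$ vertices per class, one can in time $O(\bar n^3)$ divide every class into $D\le D_0$ \emph{cells} of a common size and a remainder of at most $\xi\bar n$ vertices, so that at most $\xi D^2$ pairs of cells are not $\xi$-regular.
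\item[(ii)] If $\xi$ is small enough in terms of $t$ and $\gamma>0$, then any $t$ disjoint sets that are pairwise $\xi$-regular with density at most $1-\gamma$ have an independent transversal, which can be found in quadratic time.
\end{enumerate}
\end{lemma}

Part (i) is the algorithmic regularity lemma, started from a partition that refines the classes. Part (ii) is the greedy embedding lemma, applied to the complement graph.

\section{Round-and-Repair Framework}\label{sec:frame}

We first find a solution of the following system, which is feasible because of $S^*$:
\begin{equation}\label{eq:lp}
z\in\mathbb Z^m\text{ is fair},\qquad x\in\mathbb R^X_{\ge0},\qquad x(X_i)=z_i\ \ (i\in[m]),\qquad x(B(v))\le1\ \ (v\in X).
\end{equation}
For exact quotas, $z=z^*$ and this is a linear program.

To round $x$, give every point $v$ a \emph{main} exponential clock of rate $x_v$ and a \emph{private} one of rate $1-x(B(v))$, all independent. A clock of rate zero never rings. The set $S=\textsc{Round}(x)$ contains $v$ if the main clock of $v$ rings before its private clock and before every other main clock in $B(v)$. Thus $S$ is independent and $\Pr[v\in S]=x_v$. Only the order of the clocks matters, and it can be sampled by drawing clocks without replacement in proportion to their rates.

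\begin{definition}[Repairable Set]\label{def:rep}
An independent set $S$ is \emph{$b$-repairable} if there are a set $P_0\subseteq S^*$ and capacities $\kappa_a\in\{0,1,2,4,8,\dots\}$ on the arcs such that:
\begin{enumerate}
\item[(R1)] $P_0$ has at most $b$ points, and they have at most $b$ blockers in total;
\item[(R2)] $|P_0|+m^2\kappa_a\le n_a$ whenever $\kappa_a>0$;
\item[(R3)] there are integers $0\le y_a\le\kappa_a$ and a fair vector $z'$ with
\begin{equation}\label{eq:bal}
z'\le\chi(S)+\sum_{p\in P_0}\gain(p)+\sum_{a=(j,i)}y_a(\ve_i-\ve_j).
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:repair}
There is a computable $b_m$, depending only on $m$, such that for $\mu=\OPT$ and any solution of \eqref{eq:lp}, the set $\textsc{Round}(x)$ is $b_m$-repairable with probability at least $1/2$.
\end{lemma}

We prove Lemma~\ref{lem:repair} in Section~\ref{sec:repair} and Theorem~\ref{thm:it} in Section~\ref{sec:it}. Algorithm~\ref{alg} combines them. For a list of $t$ types, its \emph{type graph} has $t$ classes, each containing a copy of every point of the corresponding type. Copies of $u$ and $v$ in different classes are joined if $u\in B(v)$, which includes the case $u=v$.

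\begin{algorithm}[ht]
\caption{\textsc{Round-and-Repair}}\label{alg}
\begin{algorithmic}[1]
\Require An instance and a guess $\mu$
\Ensure A fair set of diversity at least $\mu/2$, or \textsc{None}
\State solve \eqref{eq:lp}, returning \textsc{None} if it is infeasible
\State $S\gets\textsc{Round}(x)$
\For{every list of at most $b_m$ types, each with at most $b_m$ blockers}
\For{every choice of capacities $\kappa_a\in\{0,1,2,4,\dots\}$ with $\kappa_a\le n$}
\State find an independent transversal $P$ of the type graph by Theorem~\ref{thm:it}
\State find $y$ and $z'$ as in (R3), with $P$ in place of $P_0$
\For{each arc $a$, in nondecreasing order of $\kappa_a$}
\State repeat $y_a$ times: add to $P$ a point outside $B(P)$ that lies on $a$
\EndFor
\If{all these steps succeeded}
\State\Return a subset of $(S\setminus B(P))\cup P$ with count vector $z'$
\EndIf
\EndFor
\EndFor
\State\Return\textsc{None}
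\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:overlap}]
The set $P$ is always independent, and hence so is $(S\setminus B(P))\cup P$. The count vector of the latter is at least $\chi(S)+\sum_{v\in P}\gain(v)\ge z'$. Every returned set is therefore fair and has diversity at least $\mu/2$.

Suppose that $\mu=\OPT$ and $S$ is $b_m$-repairable. Consider the iteration that uses the types of $P_0$ and the capacities of Definition~\ref{def:rep}. The balls around $P_0$ are disjoint, so $P_0$ is a packing in the type graph, and we find some $P$. Its gains equal those of $P_0$, so we also find $y$ and $z'$. Whenever the greedy step needs a point on an arc $a$, we have
\[
|P|<|P_0|+m^2\kappa_a\le n_a.
\]
Each point of $P$ lies in the ball of at most one optimal point. Some optimal point on $a$ is thus outside $B(P)$, and the step succeeds.

The number of type lists depends only on $m$. There are at most $(2+\log_2n)^{m^2}\le f(m)\,n$ capacity vectors, and each integer program has at most $m^2+m$ integer variables. The total time is $f(m)\poly(n)$, after enlarging $f$.
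\end{proof}

\section{Existence of a Repair}\label{sec:repair}

In this section $S=\textsc{Round}(x)$ and $w=z^*-z$, so $w=0$ for exact quotas. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$.

We begin with a variance bound that improves when the mass of $x$ is concentrated on cliques. For $Y\subseteq X$ define
\[
\omega(Y)=\sum_{u\in Y}x_u\,x(B(u)\cap Y).
\]

\begin{lemma}\label{lem:var}
Distinct nonadjacent points $u,v$ satisfy $\Pr[u,v\in S]\le2x_ux_v$. If $Y_1,\dots,Y_q$ are disjoint subsets of $Y$ with $x(Y_j)\le1$, where $q\ge0$, then
\[
\Var|S\cap Y|\le4\Bigl(x(Y)-\sum_{j}\omega(Y_j)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $o=x(B(u)\cap B(v))\le1$. Conditioning on the main clocks of $u$ and $v$ gives
\[
\Pr[u,v\in S]=x_ux_v\int_0^\infty\!\!\int_0^\infty e^{-(1-o)(s+s')-o\max(s,s')}\,ds\,ds'=\frac{2x_ux_v}{2-o}.
\]
This proves the first claim, and shows that the covariance of the two events is at most $x_ux_vo$.

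Extend $Y_1,\dots,Y_q$ to a partition of $Y$ using singletons, and let $Y(u)$ be the block of $u$. Put $\eps_u=1-x(B(u)\cap Y(u))$ and $\Sigma=\sum_{u\in Y}x_u\eps_u$. Then $\Sigma\le x(Y)-\sum_j\omega(Y_j)$. We sum the covariances over ordered pairs in $Y$.

Equal and adjacent pairs contribute $\sum_ux_u(1-x(B(u)\cap Y))\le\Sigma$. The other pairs within a block contribute at most $\Sigma$, since $x(Y(u)\setminus B(u))\le\eps_u$. For a pair in different blocks, every point of $B(u)\cap B(v)$ is outside $Y(u)$ or outside $Y(v)$. By symmetry, the nonadjacent pairs of this kind contribute at most
\[
2\sum_{u\in Y}x_u\sum_{u'\in B(u)\setminus Y(u)}x_{u'}\,x(B(u'))\le2\Sigma.\qedhere
\]
\end{proof}

The next lemma bounds the errors of the rounding by the number of optimal points available to correct them. Let $\beta_p=|S\cap B(p)|$ and $K_i=\sum_{p\in S_i^*}\beta_p(\beta_p-1)$.

\begin{lemma}\label{lem:round}
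There is an integer $C=C(m)$ such that, with probability at least $1/2$, the following hold for all $i\in[m]$ and $U\subseteq[m]$:
\begin{enumerate}
\item[(a)] $K_i\le C(n_{(0,i)}+1)$;
\item[(b)] $w(U)\le C(n(U)+1)$;
\item[(c)] $z(U)-|S\cap X_U|\le C\sqrt{n(U)+1+|w(U)|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply the inequalities of Markov and Chebyshev four times per color and twice per set $U$, each time with failure probability $\rho=1/(8m+2^{m+2})$. Assume that none of these applications fails. For $p\in S^*$ put
\[
\alpha_p=1-x(B(p)),\qquad \nu_p=x(B(p))^2-\omega(B(p)),\qquad \Delta_p=1-\omega(B(p)).
\]
Here $\nu_p$ is the sum of $x_ux_v$ over ordered pairs of distinct nonadjacent points of $B(p)$. We have $\nu_p\le\Delta_p\le2\alpha_p+\nu_p$. Let $\alpha_i,\nu_i,\Delta_i$ be the corresponding sums over $S_i^*$.

\emph{Proof of (a).} Lemma~\ref{lem:var} gives $\mathbb E K_i\le2\nu_i$, so $K_i=O(\Delta_i)$. It remains to show that $\Delta_i=O(n_{(0,i)}+1)$. Let $D_i$ be the number of $p\in S_i^*$ with $\beta_p\ge2$. Then
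\begin{equation}\label{eq:free}
n_{(0,i)}\ge\sum_{p\in S_i^*}(1-\beta_p)+D_i.
\end{equation}
The sum has mean $\alpha_i$. Its variance is at most $4\Delta_i$, by Lemma~\ref{lem:var} with the blocks $B(p)$. Hence it is at least $\alpha_i-O(\sqrt{\Delta_i})$.

To bound $D_i$, let $\tau=\rho/8$. Call $p\in S_i^*$ \emph{promising} if exactly two main clocks in $B(p)$ ring by time $\tau$, and their points are nonadjacent. These events are independent because the balls are disjoint. Using $1-e^{-y}\ge ye^{-y}$, the expected number $\eta$ of promising points is at least $\tau^2e^{-\tau}\nu_i/2$. The variance of their number is at most $\eta$, so there are at least $\eta/2-O(1)$ of them.

If $p$ is promising, each of its two points belongs to $S$ unless its private clock, or the main clock of one of its neighbors outside $B(p)$, rings by time $\tau$. These clocks have total rate at most $2$ and are independent of the main clocks in $B(p)$. The expected number of promising points with $\beta_p<2$ is thus at most $2\tau\eta$, and their actual number is at most $\eta/4$. It follows that $D_i\ge\Omega(\nu_i)-O(1)$. Now \eqref{eq:free} gives $n_{(0,i)}\ge\Omega(\Delta_i)-O(\sqrt{\Delta_i}+1)$, as required.

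\emph{Proof of (b) and (c).} Let $Y=B(S_U^*)\setminus X_U$. The variable $|S\cap Y|$ has mean $x(Y)$ and variance at most $4x(Y)$, so $x(Y)=O(|S\cap Y|+1)$. Each point of $S\cap Y$ blocks some $p\in S_U^*$. If $\beta_p=1$, then $p$ lies on an arc entering $U$. Otherwise $\beta_p\le\beta_p(\beta_p-1)$. Hence $|S\cap Y|\le n(U)+K(U)$. All arcs $(0,i)$ with $i\in U$ enter $U$, so the first part of the proof gives
\[
\Delta(U)+2x(Y)=O(n(U)+1).
\]
For $p\in S_U^*$ let $Y_p=B(p)\cap X_U$. Then $x(Y_p)\ge\omega(Y_p)\ge1-\Delta_p-2x(B(p)\setminus X_U)$. Summing over $p$ yields
\[
0\le z(U)-\sum_{p\in S_U^*}\omega(Y_p)\le-w(U)+O(n(U)+1).
\]
This proves (b). By Lemma~\ref{lem:var}, the variance of $|S\cap X_U|$ is at most four times the middle expression. Its mean is $z(U)$, and (c) follows.
\end{proof}

When the counts are not prescribed exactly, $z$ may be far from $z^*$. We then aim at a vector between them.

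\begin{lemma}\label{lem:target}
For every $M\ge1$ there is a fair vector $z'$ such that, for every $U\subseteq[m]$, the value $z'(U)$ lies between $z(U)$ and $z^*(U)$, and
\[
\min\bigl\{|w(U)|,\,M\sqrt{|w(U)|}\bigr\}\le|z'(U)-z(U)|\le O\bigl(M\sqrt{|w(U)|}\bigr).
\]
\end{lemma}

\begin{proof}
Consider the cone of vectors $v$ such that, for every $U$, the value $v(U)$ is zero or has the sign of $w(U)$. The integer points of a rational polyhedral cone form a finitely generated monoid (Gordan's lemma; see~\cite{Sch}), and only finitely many cones arise for a given $m$. Hence $w=\sum_v\lambda_vv$, where the $\lambda_v$ are nonnegative integers and the generators $v$ satisfy $\sum_v\|v\|_1\le\Gamma$ for some $\Gamma=\Gamma(m)\ge1$. Set
\[
\lambda'_v=\min\bigl\{\lambda_v,\lceil\Gamma M\sqrt{\lambda_v}\,\rceil\bigr\},\qquad z'=z+\sum_v\lambda'_vv.
\]
There is no cancellation on any set $U$. Thus $z'(U)$ lies between $z(U)$ and $z^*(U)$, and so $z'$ is fair.

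Every generator with $v(U)\ne0$ has $\lambda_v\le|w(U)|$, which gives the upper bound. If all these generators have $\lambda'_v=\lambda_v$, then $|z'(U)-z(U)|=|w(U)|$. Otherwise the one with the largest coefficient satisfies $\lambda_v>\Gamma M\sqrt{\lambda_v}$ and $\lambda_v\ge|w(U)|/\Gamma$. It therefore has $\lambda'_v\ge M\sqrt{|w(U)|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Assume the conclusions of Lemma~\ref{lem:round}. For $h\ge1$ define
\[
b=m^2h+mC(h+1),\qquad M=C+C\sqrt{m^2h+1}+b,
\]
and let $H(h)>h$ be an integer that is sufficiently large in terms of $m$ and $h$. Put $h_0=1$ and $h_{q+1}=H(h_q)$. One of the $m^2+1$ intervals $(h_q,h_{q+1}]$, $0\le q\le m^2$, contains none of the numbers $n_a$. Let $h$ be its left endpoint. Every arc is then either \emph{thin}, with $n_a\le h$, or \emph{wide}, with $n_a>H(h)$. The resulting $b$ is at most a number $b_m$ that depends only on $m$.

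Let $P_0$ consist of the optimal points on thin arcs, together with all $p\in S^*$ such that $\beta_p\ge2$ and $(0,c(p))$ is thin. Part (a) of Lemma~\ref{lem:round} gives (R1). Give thin arcs capacity zero. For a wide arc, let $\kappa_a$ be the power of two with
\[
n_a/(4m^2)<\kappa_a\le n_a/(2m^2).
\]
If $H(h)\ge2b$, this is an integer and (R2) holds.

Take $z'$ from Lemma~\ref{lem:target}, and let $r=z'-\chi(S)-\sum_{p\in P_0}\gain(p)$. Condition (R3) asks for an integer flow, with unlimited supply at node $0$, whose net inflow at each $i\in[m]$ is at least $r_i$. By the max-flow min-cut theorem, it exists if $r(U)$ is at most the capacity entering $U$ for every $U\subseteq[m]$. From (c) and (R1),
\begin{equation}\label{eq:r}
r(U)\le z'(U)-z(U)+C\sqrt{n(U)+1}+C\sqrt{|w(U)|}+b.
\end{equation}

\emph{Case 1: no wide arc enters $U$.} We show that $r(U)\le0$. Each point of $S_U^*\setminus P_0$ has exactly one blocker, and its color is in $U$. Hence $\gain(p)(U)\le0$ for all $p\in S^*\setminus P_0$. The disjointness of the balls gives $\sum_{p\in S^*}\gain(p)\ge z^*-\chi(S)$. Together these imply $r(U)\le z'(U)-z^*(U)$, and we are done unless $z^*(U)<z'(U)\le z(U)$. In that case $|w(U)|\ge1$, and Lemma~\ref{lem:target} gives $z(U)-z'(U)\ge M\sqrt{|w(U)|}$. Since $n(U)\le m^2h$, inequality \eqref{eq:r} and the choice of $M$ give $r(U)\le0$.

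\emph{Case 2: a wide arc enters $U$.} Let $a$ be the entering arc with the largest $n_a$. It is wide, and $n(U)\le m^2n_a$. If $w(U)\ge0$, then $w(U)=O(n_a)$ by (b), and $z'(U)-z(U)=O(M\sqrt{n_a})$. If $w(U)<0$, then Lemma~\ref{lem:target} and $M\ge C$ give $z'(U)-z(U)+C\sqrt{|w(U)|}\le C^2$. In both cases \eqref{eq:r} yields $r(U)\le O(M\sqrt{n_a})$. For sufficiently large $H(h)$, this is at most $n_a/(4m^2)<\kappa_a$.
\end{proof}

\section{Finding an Independent Transversal}\label{sec:it}

We now prove Theorem~\ref{thm:it}. The notation of this section is independent of the previous two. The graph has classes $W=(W_1,\dots,W_t)$, and $N(v)$ is the set of neighbors of $v$. We construct a procedure $\Solve$ by induction on $t$. It returns \textsc{None} if a class is empty and uses exhaustive search if $t\le2$, so assume $t\ge3$.

A \emph{partial solution} is a nonempty independent set $A$ with at most one vertex per class. We write $I(A)$ for the set of classes it meets, and call it a \emph{solution} if $I(A)=[t]$. The procedure stops as soon as it finds a solution.

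A \emph{box} is a tuple $Z=(Z_1,\dots,Z_t)$ of nonempty sets $Z_i\subseteq W_i$. Tuples with an empty entry are discarded whenever they arise. Put $\|Z\|=\sum_i|Z_i|$ and $\vol(Z)=\prod_i|Z_i|$. A packing $P=(p_1,\dots,p_t)$ \emph{lies in} $Z$ if $p_i\in Z_i$ for all $i$.

\begin{definition}[Closed Sets and Traps]
A partial solution $A$ is \emph{closed} for a packing $P$ if no vertex of $A$ is adjacent to a vertex $p_l$ with $l\notin I(A)$. An \emph{$\eps$-trap} for a box $Z$ consists of sets $E_i\subseteq Z_i$ with $|E_i|\le\eps|Z_i|$ such that every packing in $Z$ has $p_i\in E_i$ for some $i$.
\end{definition}

The operation $\Complete(A)$ returns $A$ if it is a solution. Otherwise it calls $\Solve$ on the classes $W_l\setminus N(A)$, $l\notin I(A)$, and adds $A$ to the result. If $A$ is closed for some packing, the rest of that packing is a packing of the smaller instance, so $\Complete(A)$ finds a solution.

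A trap gives at most $t$ \emph{trap boxes}, each obtained by replacing one $Z_i$ with $E_i$. They cover all packings in $Z$, and each has volume at most $\eps\vol(Z)$.

Call a procedure \emph{cheap} if it takes time $O(\|W\|^3)$, apart from $O(1)$ calls to $\Solve$ on subsets of fewer than $t$ classes. The constants may depend on the stated parameters, but not on the graph.

\subsection{Splitters and Ladders}

\begin{lemma}\label{lem:split}
Let $0<\eps<1$ and $\delta=\eps/(4t+2)$. There is a cheap procedure that, given a box $Z$, returns a solution, an $\eps$-trap, or a \emph{splitter}: a vertex $v$ and a class $i$ with $\delta\le\den(v,Z_i)\le1-\delta$.
\end{lemma}

\begin{proof}
Suppose there is no splitter, and fix $i\ne l$. Call a vertex of $Z_i$ or $Z_l$ \emph{high} if its density to the other set exceeds $1-\delta$. All other vertices have density below $\delta$. Let $\alpha$ and $\alpha'$ be the fractions of high vertices on the two sides. For a random pair in $Z_i\times Z_l$, the event that it is an edge differs from the event that a given endpoint is high with probability below $\delta$. Hence
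\[
\alpha(1-\alpha')+\alpha'(1-\alpha)<2\delta.
\]
So either $\alpha,\alpha'<4\delta$, and we call $\{i,l\}$ \emph{sparse}, or $\alpha,\alpha'>1-4\delta$, and we call it \emph{dense}. Let $E$ contain the minority vertices of every pair.

If some class $l$ forms dense pairs with two classes $i$ and $i'$, then $E$ is a trap, since vertices $p_i,p_{i'}\notin E$ would have a common neighbor in $Z_l$. Otherwise the dense pairs form a matching. As $t\ge3$, there is then a proper subset $I\subset[t]$ of size one or two such that all pairs leaving $I$ are sparse.

Search for a partial solution $A$ in $Z$ that avoids $E$ and has $I(A)=I$. If there is none, $E$ is a trap. Otherwise, run $\Complete(A)$ and add to $E$ the neighbors of $A$ in $Z_l$ for all $l\notin I$. Now $A$ is closed for every packing in $Z$ that avoids $E$. So if $\Complete(A)$ fails, $E$ is a trap. It contains at most a $(4t+2)\delta$ fraction of each $Z_i$.
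\end{proof}

\begin{definition}[Ladder]
A \emph{ladder} of length $T$ in $Z$ consists of transversals $u^1,\dots,u^T$ of $Z$, called \emph{rungs}, and a $t$-cycle $\lambda$ on $[t]$, such that for $q<r$ the vertices $u_i^q$ and $u_l^r$ can be adjacent only if $l=\lambda(i)$.
\end{definition}

The rungs themselves need not be independent. We use ladders only through the following property.
\begin{quote}
$(*)$ For any $t$ rungs and any nonempty $I\subsetneq[t]$, the vertices of these rungs contain a partial solution $A$ with $I(A)=I$.
\end{quote}
Indeed, $\lambda$ has no cycle inside $I$. We can thus assign distinct rungs to the classes in $I$ so that $i$ gets a later rung than $\lambda(i)$ whenever both are in $I$.

\begin{lemma}\label{lem:ladder}
For every $0<\eps<1$ and $T\ge t$, there is a cheap procedure that, given a box $Z$, returns a solution, an $\eps$-trap, or a ladder of length $T$ in $Z$.
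\end{lemma}

\begin{proof}
Choose $R$ so that every coloring of the pairs of $[R]$ with $2^{t^2}$ colors has a monochromatic set of size $T$. Let $\theta=\eps/(4t)$. Choose $\gamma$ sufficiently small in terms of $t,T,\eps$, and then $\xi$ sufficiently small in terms of these and $\gamma$. In the estimates below, hidden constants depend only on $t,T,\eps$.

Let $\bar n=\max\{n_0,|Z_1|,\dots,|Z_t|\}$, with $n_0$ from Lemma~\ref{lem:reg}. Replace each vertex of $Z_i$ by $\lfloor\bar n/|Z_i|\rfloor$ or $\lceil\bar n/|Z_i|\rceil$ copies, so that all classes have size $\bar n$. Any choice of copies of a packing is again a packing. Calls to $\Solve$ and $\Complete$ are always made on the underlying original vertices. For a trap, it suffices to find a set $E$ of at most $\eps\bar n/2$ copies that meets every packing. Indeed, each vertex of $Z_i$ has at least $\bar n/(2|Z_i|)$ copies, so the vertices with all their copies in $E$ form an $\eps$-trap.

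\emph{Cells and tuples.} Apply Lemma~\ref{lem:reg}(i). A vertex $v$ of a cell $C$ is \emph{atypical} to a cell $C'$ of another class if $(C,C')$ is irregular or $|\den(v,C')-\den(C,C')|>\xi$. There are $O(\xi\bar nD)$ such pairs $(v,C')$. Let $E_0$ contain the remainders and all vertices that are atypical to more than $\sqrt\xi D$ cells. Then $|E_0|=O(\sqrt\xi\,\bar n)$.

A \emph{tuple} $s=(s_1,\dots,s_t)$ consists of one cell from each class. For every tuple $s$ and every nonempty $I\subsetneq[t]$, call $\Solve$ on $(s_i\setminus E_0)_{i\in I}$. If it returns a partial solution $A(s,I)$, run $\Complete$ on it. We may assume that all these completions fail. Call $s$ \emph{solvable} if $A(s,I)$ was found for every such $I$.

A tuple $s'$ \emph{follows} $s$ if:
\begin{enumerate}
\item[(F1)] the pair $(s_i,s'_l)$ is $\xi$-regular for all $i\ne l$;
\item[(F2)] $\sum_{l\ne i}\den(s_i,s'_l)\le1+\gamma$ for all $i$;
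\item[(F3)] for every nonempty $I\subsetneq[t]$ there are $i\in I$ and $l\notin I$ with $\den(s_i,s'_l)>2\gamma$.
\end{enumerate}
A vertex $v$ in a cell $C$ of class $l$ \emph{disturbs} a solvable tuple $s$ if, for some $i\ne l$, one of the following holds: $v$ is atypical to $s_i$; or $\den(s_i,C)\le2\gamma$ and $v$ is adjacent to the class-$i$ vertex of some $A(s,I)$.

Let $P$ be a packing that avoids $E_0$, and let $s^P$ be the tuple containing it. By induction on $t$, the tuple $s^P$ is solvable. \emph{It also follows every solvable $s$ that no vertex of $P$ disturbs.} Condition (F1) is immediate. Condition (F2) holds because the neighborhoods of the $p_l$ are disjoint, so that $\sum_{l\ne i}\den(p_l,s_i)\le1$. If (F3) failed for $I$, then $A(s,I)$ would be closed for $P$, and its completion would have succeeded.

\emph{Few vertices disturb many tuples.} Let $\mathcal M$ be a family of at least $\theta D$ solvable tuples, no two of which share a cell. A vertex outside $E_0$ disturbs at most $\sqrt\xi D\le\sqrt\xi\,|\mathcal M|/\theta$ of them by being atypical. For each $s\in\mathcal M$, the sets $A(s,I)$ have at most $t2^t$ vertices in total, all outside $E_0$. Each of these, say in $s_i$, has at most $(\sqrt\xi+t(2\gamma+\xi))\bar n$ neighbors in cells $C$ with $\den(s_i,C)\le2\gamma$. So there are $O(\gamma|\mathcal M|\bar n)$ pairs $(v,s)$ in which $v\notin E_0$ disturbs $s\in\mathcal M$. Let $E(\mathcal M)$ be the set of vertices outside $E_0$ that disturb at least $|\mathcal M|/(tR)$ members of $\mathcal M$. Then $|E(\mathcal M)|=O(\gamma\bar n)$.

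\emph{A trap or a long sequence.} Start with $E=E_0$ and perform stages $r=1,\dots,R$. A tuple is \emph{eligible} at stage $r$ if it is solvable and, for every $q<r$, it fails to follow fewer than $|\mathcal M_q|/R$ members of $\mathcal M_q$. Let $\mathcal M_r$ be a maximal family of eligible tuples, no two of which share a cell. If $|\mathcal M_r|\ge\theta D$, add $E(\mathcal M_r)$ to $E$ and continue. Otherwise, add all cells of $\mathcal M_r$ to $E$ and stop.

If we stop, then $|E|\le t\theta\bar n+O(\gamma\bar n)\le\eps\bar n/2$. For a packing $P$ avoiding $E$, the tuple $s^P$ would be eligible and share no cell with $\mathcal M_r$, contradicting maximality. So $E$ gives a trap.

If we never stop, choose $s^q\in\mathcal M_q$ for $q=R,\dots,1$ so that all the tuples already chosen follow $s^q$. This is possible because each of them excludes fewer than $|\mathcal M_q|/R$ choices.

\emph{Extracting the ladder.} Color each pair $q<r$ by the digraph
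\[
\Lambda=\{(i,l):i\ne l,\ \den(s_i^q,s_l^r)\ge1-\gamma\},
\]
and pass to $T$ tuples on which $\Lambda$ is constant. Suppose that $\Lambda$ is acyclic. Assign distinct indices $q(i)$ to the classes so that $q(i)>q(l)$ for every $(i,l)\in\Lambda$. The cells $s_i^{q(i)}$ are then pairwise regular with density below $1-\gamma$, and Lemma~\ref{lem:reg}(ii) gives a solution.

Otherwise $\Lambda$ has a directed cycle, with vertex set $I$ and successor map $\lambda$. By (F2), $\den(s_i^q,s_l^r)\le2\gamma$ whenever $q<r$, $i\in I$ and $l\ne\lambda(i)$. Condition (F3) now forces $I=[t]$. Choose the vertices $u_i^q\in s_i^q$ independently and uniformly. The expected number of edges violating the ladder condition is at most $2\gamma t^2T^2<1$, and the method of conditional expectations finds a choice with none.
\end{proof}

\subsection{Branching with Bounded Overlap}

Let $t_0$ be the number of classes in the original input, and define
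\[
\Phi(Z)=\|Z\|^3\vol(Z)^{1/t_0}.
\]
We describe a cheap procedure that either finds a solution or outputs boxes that cover all packings and have total potential at most $\Phi(W)/2$.

Choose $L$ so that every coloring of the pairs of $[L]$ with $(t!)^2$ colors has a monochromatic set of size $t$. Put
\[
Q=(4L)^{t_0},\qquad T=t\cdot t^{tL},\qquad J=t\cdot(t!)^{L^2}.
\]

\paragraph{Phase 1: splitting.}
Start with the list $\mathcal Z=\{W\}$ and the set $Y_0=\emptyset$. While some $Z\in\mathcal Z$ has volume above $\vol(W)/Q$, apply Lemma~\ref{lem:split} to it with $\eps_0=(8tQ)^{-t_0}$. If we get a trap, output its trap boxes and remove $Z$. If we get a splitter $(v,i)$, add $v$ to $Y_0$ and replace $Z$ by two boxes, with $Z_i\cap N(v)$ and $Z_i\setminus N(v)$ in place of $Z_i$.

A split reduces the volume by at least a $\delta$ fraction, so the number of steps is bounded in terms of $t_0$. The trapped boxes share no transversal, so there are at most $Q$ of them. Their trap boxes therefore have total potential at most $\Phi(W)/8$. At the end, any two boxes in $\mathcal Z$ are \emph{separated}: for some $v\in Y_0$ and some $i$, the vertex $v$ is adjacent to all of class $i$ in one box and to none of class $i$ in the other.

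\paragraph{Phase 2: pruning.}
A \emph{labeling} of a vertex set $Y$ is a map $\varphi:Y\to\{0,1,\dots,t\}$. It represents a guess of which member of the packing is adjacent to each vertex of $Y$, with $0$ standing for none. Define
\[
Z[\varphi]_i=\{u\in Z_i:N(u)\cap Y=\varphi^{-1}(i)\}.
\]
A partial solution $A\subseteq Y$ is \emph{$\varphi$-closed} if $\varphi(A)\subseteq I(A)\cup\{0\}$.

Perform rounds $r=1,\dots,J$. In round $r$, consider every $Z\in\mathcal Z$ and every labeling $\varphi$ of $Y_{r-1}$ for which $Z[\varphi]$ is a box. Apply Lemma~\ref{lem:ladder} to $Z[\varphi]$ with parameters $\eps_1$ and $T$, and output the trap boxes if it returns a trap. Let $Y_r$ consist of $Y_{r-1}$ and the vertices of all ladders found in this round. The sizes of the sets $Y_r$, and hence the number of applications, are bounded in terms of $t_0$, independently of $\eps_1$. We can thus fix $\eps_1$ so that the trap boxes of this phase have total potential at most $\Phi(W)/8$.

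Finally, let $Y=Y_J$ and run $\Complete$ on every partial solution contained in $Y$. A labeling $\varphi$ of $Y$ \emph{survives} in $Z$ if:
\begin{itemize}
\item $Z[\varphi]$ is a box;
\item in every round $r$, a ladder was returned for $Z$ and the restriction of $\varphi$ to $Y_{r-1}$;
\item $Y$ contains no $\varphi$-closed partial solution.
\end{itemize}
For each $Z\in\mathcal Z$, output $Z^\circ$, where $Z_i^\circ$ is the union of $Z[\varphi]_i$ over the labelings that survive in $Z$.

\begin{lemma}\label{lem:cover}
If no solution is found, every packing lies in an output box.
\end{lemma}

\begin{proof}
Suppose that the packing $P$ lies in no trap box. Then it lies in some $Z\in\mathcal Z$. Let $\varphi(v)$ be the class of the neighbor of $v$ in $P$, or $0$ if there is none. Then $P$ lies in $Z[\varphi]$, and also in the boxes defined by the restrictions of $\varphi$. None of these boxes can have returned a trap, so each returned a ladder. A $\varphi$-closed partial solution would be closed for $P$, and its completion would have succeeded. Hence $\varphi$ survives, and $P$ lies in $Z^\circ$.
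\end{proof}

The next lemma is the key step. Its bound $L$ does not depend on how finely Phase~1 splits.

\begin{lemma}\label{lem:overlap}
Every vertex belongs to fewer than $L$ of the boxes $Z^\circ$.
\end{lemma}

\begin{proof}
Suppose that $u\in W_j$ belongs to $L$ of them. Then there are distinct $Z^1,\dots,Z^L\in\mathcal Z$, with surviving labelings $\varphi_1,\dots,\varphi_L$, such that
\begin{equation}\label{eq:common}
\varphi_a^{-1}(j)=N(u)\cap Y\qquad\text{for all }a.
\end{equation}
A surviving labeling never takes the value $0$, since a vertex with that label would be closed by itself. For each $a$ and each round $r$, consider the ladder returned for $Z^a$ and $\varphi_a$. By the definition of $Z[\varphi]$,
\begin{equation}\label{eq:adj}
v\in Y_{r-1}\text{ is adjacent to a class-$l$ vertex of this ladder}\iff\varphi_a(v)=l.
\end{equation}

By the choice of $T$, this ladder has $t$ rungs that receive identical labels under each of $\varphi_1,\dots,\varphi_L$. Let $U^{a,r}$ be their vertex set, and let $\pi_b^{a,r}(i)$ be the label that $\varphi_b$ gives to its class-$i$ vertices. If $\pi_b^{a,r}$ mapped a nonempty proper subset of $[t]$ into itself, then $(*)$ would give a $\varphi_b$-closed partial solution. Hence every $\pi_b^{a,r}$ is a $t$-cycle.

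By the choice of $J$, there are $t$ rounds with the same array $(\pi_b^{a,r})_{a,b}$. We use only these rounds, and write $\pi_b^a$. Color each pair $a<b$ by $(\pi_b^a,\pi_a^b)$. By the choice of $L$, we may keep $t$ indices, renamed $1,\dots,t$ in order, such that for two $t$-cycles $\sigma$ and $\tau$,
\[
\pi_b^a=\sigma\quad\text{if }a<b,\qquad\qquad\pi_b^a=\tau\quad\text{if }a>b.
\]
Applying \eqref{eq:common} to $\varphi_1$ and $\varphi_3$ on $U^{2,r}$ shows that $\sigma^{-1}(j)=\tau^{-1}(j)$.

\emph{Case 1: $\sigma=\tau$.} Since $Z^1$ and $Z^2$ are separated, some $v\in Y_0$ has $\varphi_1(v)\ne\varphi_2(v)$. Let $c$ be the class of $v$. Neither label equals $c$, since $\{v\}$ would then be closed. Choose $\{a,b\}=\{1,2\}$ so that $\varphi_a(v)$ precedes $\varphi_b(v)$ in the sequence $\sigma(c),\sigma^2(c),\dots,\sigma^{t-1}(c)$. Let $I$ be the final segment of this sequence that starts at $\varphi_b(v)$.

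By $(*)$, the set $U^{a,r}$ contains a partial solution $A$ with $I(A)=I$. As $\varphi_a(v)\notin I$, statement \eqref{eq:adj} shows that $A\cup\{v\}$ is independent. The labeling $\varphi_b$ acts on $A$ as $\sigma$, so it maps $A\cup\{v\}$ into $I\cup\{c\}$. Thus $A\cup\{v\}$ is $\varphi_b$-closed, a contradiction.

\emph{Case 2: $\sigma\ne\tau$.} Rename the classes so that $j=1$ and $\tau=(1\ 2\ \cdots\ t)$. Then $\sigma(t)=1$. There is some $i<t$ with $\sigma(i)<i$, since $\tau$ is the only permutation that increases every $i<t$. Assign our $t$ rounds to the classes so that $r(c)$ strictly decreases along $\sigma(i),\sigma^2(i),\dots,\sigma^t(i)=i$. Then $r(c)<r(\sigma(c))$ holds only for $c=i$. For each class $c$, take a class-$c$ vertex $v_c$ of $U^{c,r(c)}$.

Suppose that $v_c$ and $v_{c'}$ are adjacent, with $r(c)<r(c')$. By \eqref{eq:adj}, we have $c'=\pi_{c'}^c(c)$. If $c<c'$, then $c'=\sigma(c)$, so $c=i$, contradicting $\sigma(i)<i$. If $c>c'$, then $c'=\tau(c)$, so $c=t$ and $c'=1=\sigma(t)$. This again forces $c=i$, contradicting $i<t$. Hence $\{v_1,\dots,v_t\}$ is a solution contained in $Y$. It is closed under every labeling, a contradiction.
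\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:it}]
The procedure $\Solve$ runs the two phases and then calls itself on each output box. If no solution is found, it returns \textsc{None}. Every $Z^\circ$ has volume at most $\vol(W)/Q$, and Lemma~\ref{lem:overlap} gives $\sum_Z\|Z^\circ\|\le L\|W\|$. Therefore
\[
\sum_{Z\in\mathcal Z}\Phi(Z^\circ)\le L\,Q^{-1/t_0}\,\Phi(W)=\Phi(W)/4.
\]
Together with the trap boxes, the output has total potential at most $\Phi(W)/2$. This bound holds whether or not a packing exists. Every box has potential at least $1$, so the recursion terminates. Correctness follows from Lemma~\ref{lem:cover}, since a packing that lies in a box is also a packing of the subgraph induced by that box.

We show by induction, first on $t$ and then on the size of the box, that the running time is at most $g_t\Phi(W)$. This is clear for $t\le2$. The two phases are cheap, and their calls with fewer classes have potential at most $\Phi(W)$. For some $C$ depending only on $t_0$, the running time is thus at most
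\[
C(1+g_{t-1})\Phi(W)+g_t\Phi(W)/2.
\]
It suffices to take $g_t=2C(1+g_{t-1})$. For the original input, $\Phi(W)\le n^4$.
\end{proof}

\section{Conclusion}

We showed that the optimal factor $2$ for fair diversity maximization can be reached by a randomized algorithm in time $f(m)\poly(n)$, with no violation of the constraints, even for overlapping groups. In fixed-parameter time, fairness therefore costs nothing in the approximation factor.

Two questions remain. The first is whether the regularity lemma and the randomization can be avoided, to obtain a deterministic algorithm with a moderate dependence on $m$. The second is whether factor $2$ is attainable in polynomial time for an unrestricted number of disjoint groups. A polynomial-time version of Theorem~\ref{thm:it} would suffice, applied to a graph with $k_i$ classes for each group $i$.

\end{document}
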